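# Sharply Bounding the Ambiguity of Causal Heat Maps in Analytic Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

If the cause of a policy's success is unique, is its explanation unique too? Nonlinear Targeted Causal Reduction (Kekić et al., 2025) learns a scalar cause from reinforcement learning (RL) episodes and displays it as a heat map, with one function per feature and time step. Its uniqueness guarantee assumes noise on every variable, whereas simulators update many variables deterministically. We determine how far uniqueness extends to the heat map in this case.

Consider a time-invariant analytic system with nondegenerate dynamics and no duplicated features, in which $c$ deterministic features respond to the inputs. We prove that there are at most $c(c+1)/2$ fixed patterns whose time translates span, at every horizon, all differences between analytic heat maps of the same cause on these features and the inputs. For every $c\ge1$, a controllable linear system attains this number. For accessible systems and Markov policies, each such column of the heat map is also locally stable modulo a finite-dimensional space, with constants independent of the horizon.

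Features that the agent cannot influence admit no such guarantee. On a ball in free flight, any $k+1$ time steps can cancel arbitrary polynomials of degree $k$ placed on all the others. For the pendulum without clipping we find all patterns, and one of them can reverse the left–right asymmetry of the angle map.

## 1 Introduction

Targeted Causal Reduction (TCR) [2] explains an outcome of a large causal model through a small one that responds to interventions in the same way. Kekić et al. [1] developed a nonlinear version, nTCR, and used it to explain trained RL policies. They write the learned cause as a sum

$$
Z=\sum_{j}\sum_{t=1}^{T}h_{j,t}(X_{j,t})
$$

over features $j$ and time steps $t$, and plot the functions $h_{j,t}$ as heat maps. A reader of these plots learns which values of which feature, at which time, go with a high reward.

The theory in [1] shows that an exact cause is unique when all the variables it depends on carry noise and can be shifted. In the RL applications, only actions are shifted, and the next state is computed from the current state and action. Episodes then fill a thin subset of the feature space, on which different heat maps can have the same sum. No consistency loss can tell such maps apart. This raises the question: *"How much of a heat map is determined by the cause it represents?"*

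Dependence among the terms of an additive model is known as concurvity [4]. Its size is bounded by classical results of web geometry [7], but these fit episodes poorly. Bol's bound grows quadratically with the horizon, so it allows the ambiguity per time step to diverge. Chern's bound needs a general-position assumption that fails for long episodes. Neither says whether a column of the heat map keeps any meaning as episodes get longer.

We show that, under natural nondegeneracy conditions, it does when the inputs influence the feature, and that it need not otherwise. We make four contributions:

(i) For time-invariant, nondegenerate analytic systems without duplicated features, the ambiguity of analytic heat maps on the inputs and $c$ responsive deterministic features is generated by at most $c(c+1)/2$ patterns (Thm. 4.1).

(ii) A fully observed, controllable linear system attains this bound, although its exact cause is unique (Prop. 4.2).

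(iii) If the system is also accessible and the policy is Markov, an approximately known cause determines these columns locally up to finitely many functions, uniformly in the horizon (Thm. 4.3).

(iv) For idealized versions of the two tasks in [1], we compute the ambiguity of the pendulum, give a sample lower bound when its dynamics are slightly noisy, and show that polynomial ball maps can be prescribed freely outside a few time steps (Sec. 5).

## 2 Background

**Notation.** Capital letters denote random variables and lowercase letters their values. The size of a set $B$ is $\#B$, and $r_+=\max(r,0)$. Analytic means real analytic. We write $f\not\equiv0$ when $f$ is not identically zero.

### 2.1 Targeted Causal Reduction (TCR)

A low-level model has variables $X$, a target $Y$, and shift interventions $i$ that add constants to its structural equations. A reduction consists of a cause $Z=\tau(X)$ and an intervention map $\omega$. It is *exact* [1, 3] if, under every $i$, the pair $(Z,Y)$ has the law given by

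$$
Z=W_1+\omega(i),\qquad Y=Z+W_0,
$$

for fixed independent Gaussians $W_0,W_1$. Here we have scaled the nonzero causal coefficient to one.

Two results of [1] concern models $X=f(X)+U+i$ in which the target depends on $X$ and on independent noise.

- **Uniqueness** [1, Prop. 4.1]. If $U$ has a density with nonvanishing Fourier transform, then a cause that is exact for all shifts is almost surely unique up to an additive constant.
- **Existence** [1, Prop. 4.2, special case]. If $U$ is Gaussian and $Y=b^\top(X-f(X))+U_0$ with independent Gaussian $U_0$, then $Z=b^\top(X-f(X))$ is exact.

The consistency loss and the normality regularizer of nTCR depend on $\tau$ only through the random variable $Z$.

### 2.2 Abelian Relations

Given functions $x_1,\dots,x_N$ on a manifold, an identity $\sum_\alpha h_\alpha(x_\alpha)=\text{const}$ is called an *abelian relation*. If the differentials $\ell_\alpha$ of the $x_\alpha$ are pairwise independent, the local analytic relations modulo constants form a space of dimension at most $\binom{N-1}{2}$. This is Bol's bound. It is proved by counting linear relations among the powers $\ell_\alpha^k$ for $k=1,2,\dots$ [7, 8]. We use the same reduction, and our main task is to count these relations for a control system.

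## 3 From RL Episodes to Heat Maps

We consider time-invariant systems

$$
e_{t+1}=G(e_t),\qquad s_{t+1}=F(e_t,s_t,a_t),\qquad e_t\in\mathbb R^p,\ s_t\in\mathbb R^q,\ a_t\in\mathbb R^m. \tag{3.1}
$$

The *inputs* $a_t$ are the actions, together with any state coordinates that have their own noise. The *passive state* $e_t$ describes a part of the environment that the agent cannot affect. It may be absent ($p=0$).

At each step we record three kinds of features:

- the $m$ inputs;
- $c$ *deterministic features* $\phi_j(e_t,s_t,a_t)$, for example the coordinates of $s_t$;
- any number of *passive features*, which are functions of $e_t$.

The first two kinds are called *driven*. A *site* $\alpha=(j,t)$ is a feature at a time step. Its value $x_\alpha$ is a function of the free variables

$$
y=(e_1,s_1,a_1,\dots,a_T).
$$

We write $\ell_\alpha(y)$ for the differential of $x_\alpha$ with respect to $(s_1,a_1,\dots,a_T)$, with $e_1$ held fixed.

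**Assumption 3.1.**

(i) *Nondegenerate dynamics.* $G$, $F$ and the features are analytic. The Jacobian of $G$ is invertible at some point, and $\partial F/\partial(s,a)$ has rank $q$ at some point.

(ii) *Responsiveness.* For each driven feature $j$ there is a $t$ with $\partial x_{j,t}/\partial a_1\not\equiv0$.

(iii) *No duplicates.* For any two distinct driven sites $\alpha,\beta$, the forms $\ell_\alpha(y),\ell_\beta(y)$ are linearly independent at some $y$.

Condition (i) is a submersivity assumption of the kind standard in discrete-time control [15]. Condition (iii) cannot be dropped, because any function can be moved between two copies of one measurement.

A *heat map* is a family $h=(h_\alpha)$ of continuous functions $\mathbb R\to\mathbb R$, called its *columns*, each taken modulo constants. It represents the cause $\tau_h=\sum_\alpha h_\alpha(x_\alpha)$. The Gaussian-kernel heat maps of [1] are analytic.

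**Definition 3.2 (Null maps).** An analytic heat map on the driven sites is *null* if $\tau_h$ does not depend on $(s_1,a_1,\dots,a_T)$. The null maps of horizon $T$ form a vector space $\mathcal N_T$.

Suppose that the free variables have a density. If two analytic heat maps represent the same cause almost surely, up to a constant, then they do so everywhere by analyticity. Their driven parts therefore differ by a null map. Conversely, when $p=0$, adding a null map changes $Z$ only by a constant, under every policy and every perturbation of the inputs. In that case $\mathcal N_T$ is exactly the ambiguity left when the cause is known perfectly.

## 4 Identifiability of Heat Maps

### 4.1 Exact causes

Each deterministic equation of a simulator can supply a null map, so one might expect at most $c$ of them per time step. The true maximum is quadratic in $c$. It depends neither on the horizon nor on the dimensions of the inputs and the hidden state.

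**Theorem 4.1 (Finitely many patterns).** Under Asm. 3.1 there are null maps $h^1,\dots,h^\nu$, of horizons $L_1,\dots,L_\nu$, with

$$
\nu\le\frac{c(c+1)}2,
$$

such that for every $T$ their time translates that fit into $\{1,\dots,T\}$ form a basis of $\mathcal N_T$. In particular,

$$
\dim\mathcal N_T=\sum_{r=1}^{\nu}(T-L_r+1)_+\le\frac{c(c+1)}2\,T .
$$

Moreover, for almost every $y$, a null map is determined by the first $c$ derivatives of its columns at the points $x_\alpha(y)$. If the dynamics and features are affine, all columns of null maps are polynomials of degree at most $c$.

See App. B.1 for the proof. We call $h^1,\dots,h^\nu$ the *patterns* of the system. For $c=0$, where every driven feature is free, the driven columns are unique. In general, each driven column is determined up to the span of the finitely many functions that occur in the patterns.

The proof counts the linear relations among the powers $\ell_\alpha^k$. Time invariance makes their asymptotic number per step an integer $\rho_k$, with $\rho_1\le c$. A linear analogue of Kneser's addition theorem [10] shows that $\rho_k\ge\rho_{k+1}+\tfrac12$ whenever $\rho_{k+1}>0$. Integrality turns this gap into one, which gives the total $c+(c-1)+\dots+1$.

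The bound is attained by systems with no hidden state.

**Proposition 4.2 (Sharpness).** For every $c\ge1$ there is a controllable linear system with one action and $c$ state coordinates, whose features are the action and these coordinates, that satisfies Asm. 3.1 and has $\nu=c(c+1)/2$.

Give this system independent standard Gaussian initial coordinates and actions, all of which can be shifted, and the target $Y=\sum_tA_t+U_0$ with independent standard Gaussian $U_0$. Then it has a unique exact cause, and the analytic heat maps of that cause form an affine space of dimension at least $\frac{c(c+1)}2(T-c)$.

See App. B.2 for the proof, which also shows that no bound in terms of $c$ alone holds for time-varying systems.

### 4.2 Approximate causes

A learned cause is only known approximately, so we also ask whether a small error in $Z$ can hide a large error in the heat map. We call (3.1) *accessible* if, for some $n\ge1$, the matrix $\partial s_{n+1}/\partial(a_1,\dots,a_n)$ has rank $q$ at some point. The *window* centred at time $t$ is

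$$
\mathbf W_t=(E_{t-2n},S_{t-2n},A_{t-2n},\dots,A_{t+2n}).
$$

A *Markov policy* draws $A_t$ from a law that depends only on $(t,E_t,S_t)$. This includes a stochastic policy perturbed by fixed shifts, or by shifts drawn independently over time.

**Theorem 4.3 (Stability).** Let the system be accessible and satisfy Asm. 3.1, and fix a driven feature $j$. For almost every window $w$ there are

- a neighbourhood $Q$ of $w$,
- an open interval $I$ containing the value of feature $j$ at the centre of $w$,
- a finite-dimensional space $V\subset L^2(I)$ and a constant $C$,

with the following property. Take any horizon $T$, initial law and Markov policy, and let the law of $\mathbf W_t$ be at least $\kappa_t\ge0$ times Lebesgue measure on $Q$. Then any two heat maps with square-integrable terms satisfy

$$
\sum_{t=2n+1}^{T-2n}\kappa_t\,\operatorname{dist}_{L^2(I)}\big(h_{j,t}-\tilde h_{j,t},\,V\big)^2\ \le\ C\,\operatorname{Var}\big(\tau_h-\tau_{\tilde h}\big). \tag{4.1}
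$$

See App. B.3 for the proof. The heat maps here need only be continuous, and their other columns may be arbitrarily large. The result is local, and $V$ may be larger than the space supplied by the patterns.

## 5 Case Studies

### 5.1 Pendulum

Without torque and speed clipping, the pendulum simulator [17] used in [1] has the form

$$
v_{t+1}=v_t+g\sin\theta_t+b\,a_t,\qquad \theta_{t+1}=\theta_t+\Delta\,v_{t+1}, \tag{5.1}
$$

with positive constants $g,b,\Delta$. The features are $\theta_t,v_t,a_t$, so $c=2$. Each equation gives a null map:

$$
M_t=v_{t+1}-v_t-g\sin\theta_t-b\,a_t,\qquad K_t=\theta_{t+1}-\theta_t-\Delta\,v_{t+1}.
$$

**Proposition 5.1 (Pendulum patterns).** For (5.1), the maps $M_t,K_t$ with $1\le t<T$ form a basis of $\mathcal N_T$. The null maps with $2\pi$-periodic angle columns are spanned by the $M_t$.

Consequently, let $h$ be an analytic heat map with periodic angle columns, and choose any signs $\sigma_1,\dots,\sigma_{T-1}\in\{\pm1\}$. There is another such heat map $\tilde h$ with $\tau_{\tilde h}=\tau_h$ on all episodes and

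$$
\sigma_t\big(\tilde h_{\theta,t}(\vartheta)-\tilde h_{\theta,t}(-\vartheta)\big)>0\qquad\text{for all }0<\vartheta<\pi,\ t<T.
$$

See App. B.4 for the proof. The angle map alone therefore cannot say which side of the pendulum is favourable. Its even part is identified, as are the second derivatives of the velocity and torque columns. This does not contradict the directional bias reported in [1], which was also checked directly against rewards.

Adding noise to the dynamics restores uniqueness, but small noise does not make the heat map easy to learn.

**Proposition 5.2 (Small noise).** Let $T\ge2$ and $\varepsilon>0$, and add independent $\mathcal N(0,\varepsilon^2)$ noise to both equations in (5.1). There are an initial law, a policy and two targets $Y^\pm$ such that:

(i) both models satisfy the existence and uniqueness results of Sec. 2.1, and their unique exact heat maps have angle columns $\mp g\sin\theta$ for all $t<T$;

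(ii) any procedure that intervenes only on actions, even adaptively, and finds the sign with probability at least $3/4$ in both models needs at least $1/(4(T-1)\varepsilon^2)$ episodes;

(iii) one episode suffices if a single velocity equation can be shifted by $\sqrt{1+(T-1)\varepsilon^2}$.

See App. B.5 for the proof.

### 5.2 Table Tennis

In the table tennis task of [1], the joints respond to the actions, but the ball is passive until it meets the racket. Let $x_t$ be one coordinate of the ball during a stretch of flight without bounces or contact.

**Proposition 5.3 (Passive features).** Let $B\subseteq\{1,\dots,T\}$, and prescribe a polynomial $P_t$ of degree at most $k$ for each $t\notin B$.

(i) *Free flight.* Suppose $x_t=x_0+tv_0-\gamma t^2$, with $\gamma$ fixed, and $\#B\ge k+1$. Then there are polynomials $P_u$, $u\in B$, of degree at most $k$ such that $\sum_{t=1}^TP_t(x_t)=0$ for all $(x_0,v_0)$.

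(ii) *Analytic flight.* Suppose $x_t=x(t/T,e)$, where the launch $e$ ranges over a compact set $\mathcal E$. Suppose that $x$ extends continuously to $\Omega\times\mathcal E$ for a bounded simply connected complex domain $\Omega\supset[0,1]$, holomorphically in time, with $|x|\le\Lambda$ for some $\Lambda\ge1$. Let the absolute values of the coefficients of each prescribed $P_t$ sum to at most one. Then there are polynomials $P_u$, $u\in B$, of degree at most $k$ with

$$
\sup_{e\in\mathcal E}\Big|\sum_{t=1}^TP_t(x_t)\Big|\le T\Lambda^k\varrho^{\#B},
$$

where $\varrho<1$ depends only on $\Omega$.

See App. B.6 for the proof. Part (i) rules out Thms. 4.1 and 4.3 for passive features. Indeed, any finite-dimensional $V$ misses some polynomial, and for large $T$ that polynomial is a column of a heat map with sum zero.

Part (ii) covers analytic models of drag and spin. Any set of order $k+\log(T/\delta)$ time steps can cancel the prescribed columns up to error $\delta$. The compensating columns may be large.

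## 6 Related Work

TCR [2] and nTCR [1] build on exact transformations of causal models [3]. Their identifiability results concern the reduction as a function of the low-level variables, and [2] shows that it can be lost when some variables are not intervened on. We study the ambiguity that remains when the cause is known on every possible episode.

That additive components can be unidentifiable is well known [4]. Concurvity can be diagnosed from data [5] or penalized in training [6], and recent additive explanations of RL value functions resolve it by a minimum-norm convention [19]. Other limits of feature attribution are proved in [18]. To our knowledge, the maximal concurvity that a control system can force was not known.

In reward learning, returns are unchanged by suitable potential-based shaping [11, 12, 13], and a rank condition decides identifiability within a finite-dimensional reward class [20]. On a continuous state space the shaping terms form an infinite-dimensional space. Applied to rewards that are additive over features, with $p=0$, Thm. 4.1 reduces the analytic changes that preserve all returns to translates of finitely many patterns.

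The closest mathematical work is on the rank of webs [7, 8, 9] and on ridge-function equations in statistics [16]. Chern's bound assumes that any set of differentials of size at most the ambient dimension is independent. The bound of Cavalier and Lehmann [9] assumes that their powers span spaces of maximal dimension. Chern's assumption fails for long episodes with $c\ge1$: the $(m+c)L$ driven sites in $L$ consecutive steps depend on only $q+mL$ variables once $e_1$ is fixed. For $c\ge2$ and long horizons, the system of Prop. 4.2 violates the second assumption too. Our bound replaces these hypotheses by time invariance and responsiveness.

Several ingredients are borrowed. The filtration by order of vanishing, the polynomial relations of parallel planar webs, and Abel's elimination method come from web geometry [7, 8]. The Kneser inequality is due to Mirandola and Zémor [10]. Selecting generators by increasing length follows the theory of minimal bases [14].

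## 7 Discussion

Uniqueness of a causal reduction does not carry over to its heat map when states are updated deterministically. Under Asm. 3.1, what carries over to the driven columns of analytic heat maps is uniqueness modulo at most $c(c+1)/2$ patterns and their translates, and this number cannot be lowered. The patterns depend only on the simulator and the features, so they can be determined once for all policies and targets.

The one-variable structure of the columns is essential. If pairwise terms are allowed, the pendulum satisfies $f(\theta_{t+1}-\Delta v_{t+1})-f(\theta_t)=0$ for every $f$, and the ambiguity is infinite-dimensional already at horizon two.

Our results have limits. They do not cover contacts or saturation, and the constants in Thm. 4.3 are not explicit. Our examples use polynomials and sines, which a fixed finite dictionary of Gaussian kernels represents only approximately. Weight decay, as used in [1], selects among nearly equivalent heat maps and suppresses large compensating columns. It cannot supply missing information, however: Prop. 5.2 holds for every procedure that perturbs only actions, while in that example one intervention on a state resolves the sign.

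# Appendix

## A Additional Background

### A.1 Generic Episodes and Time Shifts

A nonzero analytic function on a Euclidean space vanishes only on a closed set of measure zero. Hence a matrix with analytic entries has its maximal rank on an open set of full measure.

For a finite set $B$ of driven sites and $k\ge1$, define

$$
\operatorname{rk}_k(B)=\max_y\ \dim\operatorname{span}\{\ell_\alpha(y)^k:\alpha\in B\},
$$

where $\ell^k$ is the homogeneous polynomial $\xi\mapsto\ell(\xi)^k$. This number is the same for every horizon that contains $B$. We call $y$ *generic* if it attains the maximum for all $k$ and all $B$ within its horizon. Almost every $y$ is generic. Each $\operatorname{rk}_k$ is thus the rank function of a family of vectors, and is submodular.

**Lemma A.1 (Shift invariance).** Under Asm. 3.1(i), the following are unchanged when all time indices increase by one:

(a) the numbers $\operatorname{rk}_k(B)$;

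(b) whether an analytic heat map on the driven sites is null;

(c) the maximal ranks of $\partial x_{j,t}/\partial a_u$ and of $\partial s_{u+n}/\partial(a_u,\dots,a_{u+n-1})$.

*Proof.* Let

$$
\Sigma(e_1,s_1,a_1,\dots,a_{T+1})=(G(e_1),F(e_1,s_1,a_1),a_2,\dots,a_{T+1}).
$$

Then $x_{j,t+1}=x_{j,t}\circ\Sigma$ and $s_{t+1}=s_t\circ\Sigma$. On an open set $O$ of full measure, $\Sigma$ is a submersion, and its differential maps the tangent vectors with zero $e$-component onto the tangent vectors with zero $e$-component.

For $y\in O$, the form $\ell_{j,t+1}(y)$ is therefore the pullback of $\ell_{j,t}(\Sigma y)$ by a surjective linear map. Such a pullback is injective on polynomials. Both $O$ and $\Sigma(O)$ are nonempty and open, so maximal ranks are attained on them. This proves (a).

The same pullback argument applies to the differential of $\tau_h$ in $(s_1,a_1,\dots,a_T)$, which vanishes identically if it vanishes on an open set. This proves (b). In (c), each shifted matrix is the original one composed with $\Sigma$. ∎

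### A.2 Kneser's Inequality for Subspaces

For subspaces $C,R\subseteq\mathbb R^B$, let $CR$ be the span of their coordinatewise products. The stabilizer of a subspace $P$ is $\operatorname{St}(P)=\{z\in\mathbb R^B:zP\subseteq P\}$. It is a subalgebra containing the all-ones vector, so it is spanned by the indicator vectors of a partition of $B$ [10, Lemma 2.7].

**Theorem A.2 ([10, Thm. 3.3]).** For nonzero subspaces $C,R\subseteq\mathbb R^B$,

$$
\dim CR\ge\dim C+\dim R-\dim\operatorname{St}(CR).
$$

## B Proofs of Main Text Results

### B.1 Finitely Many Patterns (Theorem 4.1)

**Lemma B.1.** Let $(\ell_\alpha)$ be a finite family of nonzero, pairwise independent real linear forms, and let

$$
R_k=\Big\{z:\sum_\alpha z_\alpha\ell_\alpha^k=0\Big\}.
$$

For $k\ge1$, let $B$ be the union of the supports of the vectors in $R_{k+1}$. Then

$$
\dim R_k\ge\dim R_{k+1}+\tfrac12\dim\operatorname{span}\{\ell_\alpha:\alpha\in B\}.
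$$

*Proof.* We may assume $B\ne\emptyset$. View $R=R_{k+1}$ as a subspace of $\mathbb R^B$. Let $C$ be the space of vectors $(\ell_\alpha(\xi))_{\alpha\in B}$, whose dimension is that of the span in the statement. Differentiating $\sum z_\alpha\ell_\alpha^{k+1}=0$ in the direction $\xi$ gives $\sum z_\alpha\ell_\alpha(\xi)\ell_\alpha^k=0$. Hence $P=CR$, extended by zero, lies in $R_k$.

Let $B_1,\dots,B_r$ be the partition given by $\operatorname{St}(P)$. Denote the coordinate projections of $P,C,R$ to $B_i$ by $P^{(i)},C^{(i)},R^{(i)}$. Then $P=\bigoplus_iP^{(i)}$ and $P^{(i)}=C^{(i)}R^{(i)}\ne0$. The stabilizer of $P^{(i)}$ is one-dimensional, since any of its elements, extended by zero, stabilizes $P$.

No block is a singleton $\{\alpha\}$, because $R_k$ would then contain a unit vector and $\ell_\alpha$ would vanish. Pairwise independence therefore gives $\dim C^{(i)}\ge2$. By Thm. A.2,

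$$
\dim P^{(i)}\ge\dim R^{(i)}+\dim C^{(i)}-1\ge\dim R^{(i)}+\tfrac12\dim C^{(i)}.
$$

Now sum over $i$, and use that the dimension of a space is at most the sum of the dimensions of its block projections. ∎

*Proof of Theorem 4.1.* Let $B_T$ be the set of driven sites at times $1,\dots,T$, and put

$$
r_k(T)=(m+c)T-\operatorname{rk}_k(B_T),\qquad r_k(0)=0.
$$

At a generic $y$, the forms $\ell_\alpha(y)$ are nonzero and pairwise independent by Asm. 3.1(iii), and the space $R_k$ of Lemma B.1 has dimension $r_k(T)$.

**Step 1: the growth rates are integers.** Apply submodularity to $B_T$ and its translate by one step. With Lemma A.1(a), this gives

$$
\operatorname{rk}_k(B_{T+1})+\operatorname{rk}_k(B_{T-1})\le2\operatorname{rk}_k(B_T).
$$

So the increments $r_k(T)-r_k(T-1)$ are nondecreasing integers in $[0,m+c]$. They are eventually equal to an integer $\rho_k$, and

$$
r_k(T)\le\rho_kT,\qquad \lim_{T\to\infty}r_k(T)/T=\rho_k .
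$$

The $mT$ inputs have independent differentials, so $\rho_1\le c$.

**Step 2: the sites of one feature are eventually independent.** Fix a driven feature $j$. By Lemma A.1(c), whether $\partial x_{j,t}/\partial a_u\equiv0$ depends only on $t-u$. The derivative vanishes for $t<u$. By Asm. 3.1(ii), there is a least lag $\lambda\ge0$ at which it does not vanish identically.

For $t>\lambda$ and almost every $y$, the form $\ell_{j,t}$ then involves $a_{t-\lambda}$, while no $\ell_{j,t'}$ with $t'<t$ does. Hence the forms $\ell_{j,t}$, $\lambda<t\le T$, are independent at almost every $y$, and so at every generic $y$.

**Step 3: the growth rates decrease strictly.** Suppose $\rho_{k+1}\ge1$. Then $r_{k+1}(L)>0$ for some $L$, so some site $\alpha=(j,t_0)\in B_L$ satisfies

$$
\operatorname{rk}_{k+1}(B_L\setminus\{\alpha\})=\operatorname{rk}_{k+1}(B_L).
$$

By Lemma A.1(a), the same holds for all translates. For $T\ge L$ and generic $y$, each of the sites $(j,t_0),\dots,(j,t_0+T-L)$ therefore lies in the support of a vector in $R_{k+1}$. Step 2 and Lemma B.1 give

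$$
r_k(T)\ge r_{k+1}(T)+\tfrac12(T-L+1-\lambda).
$$

Dividing by $T$ and taking the limit yields $\rho_k\ge\rho_{k+1}+\frac12$. Both rates are integers, so $\rho_k\ge\rho_{k+1}+1$. Together with $\rho_1\le c$, this proves

$$
r_k(T)\le(c+1-k)_+\,T\qquad\text{for all }k,T\ge1. \tag{B.1}
$$

**Step 4: from linear relations to null maps.** Fix a generic $y$. Let $\mathcal N^k\subseteq\mathcal N_T$ consist of the null maps with $h_\alpha^{(l)}(x_\alpha(y))=0$ for all $\alpha$ and all $1\le l<k$. Thus $\mathcal N^1=\mathcal N_T$.

Let $h\in\mathcal N^k$, and let $\xi$ be a direction with zero $e$-component. The function $\epsilon\mapsto\tau_h(y+\epsilon\xi)$ is constant, so its coefficient of $\epsilon^k$ vanishes:

$$
\sum_\alpha h_\alpha^{(k)}(x_\alpha(y))\,\ell_\alpha(\xi)^k=0 .
$$

Hence $h\mapsto(h^{(k)}_\alpha(x_\alpha(y)))_\alpha$ embeds $\mathcal N^k/\mathcal N^{k+1}$ into $R_k$.

By (B.1), $R_k=0$ for $k>c$. So all derivatives of the columns of any $h\in\mathcal N^{c+1}$ vanish at $x_\alpha(y)$, and analyticity gives $\mathcal N^{c+1}=0$. This proves the statement about the first $c$ derivatives, and also

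$$
\dim\mathcal N_T\le\sum_{k=1}^c(c+1-k)T=\frac{c(c+1)}2T. \tag{B.2}
$$

In the affine case the $\ell_\alpha$ are constant. Differentiating $\tau_h$ a total of $c+1$ times along $\xi$ shows that $(h_\alpha^{(c+1)}(x_\alpha(y)))_\alpha\in R_{c+1}=0$ at every $y$. Each $x_\alpha$ takes all real values, so the columns are polynomials of degree at most $c$.

**Step 5: choosing the patterns.** Write $N(T)=\dim\mathcal N_T$, with $\mathcal N_0=\mathcal N_{-1}=0$. Extend heat maps by zero columns, and let $\mathsf S$ denote translation by one step. By Lemma A.1(b), $\mathcal N_{L-1}$ and $\mathsf S\mathcal N_{L-1}$ are subspaces of $\mathcal N_L$ with intersection $\mathsf S\mathcal N_{L-2}$. Their sum has codimension

$$
\nu_L=N(L)-2N(L-1)+N(L-2)\ge0 .
$$

Choose a basis of a complement, and call its elements the patterns of horizon $L$.

By induction on $T$, the translates of patterns that fit into $\{1,\dots,T\}$ span $\mathcal N_T$. Their number is $\sum_{L\le T}\nu_L(T-L+1)=N(T)$, so they form a basis. Dividing this identity by $T$, letting $T\to\infty$ and using (B.2) gives $\nu=\sum_L\nu_L\le c(c+1)/2$. ∎

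### B.2 Sharpness (Proposition 4.2)

*Proof.* For $c=1$, take $s_{t+1}=s_t+a_t$. It satisfies Asm. 3.1 and has the $T-1$ independent null maps $s_{t+1}-s_t-a_t$.

For $c\ge2$, let the system store its last $c$ actions, with $a_0,\dots,a_{1-c}$ as the initial contents. Use the state coordinates

$$
s_t^j=a_{t-j}+j\,a_{t-j-1}\quad(1\le j<c),\qquad s_t^c=a_{t-1}+c\,a_{t-2}.
$$

This is an invertible change of coordinates: $s^1_t$ and $s^c_t$ determine $a_{t-1}$ and $a_{t-2}$, and the remaining coordinates determine the older actions in turn. The system is therefore linear, time-invariant and controllable, and it satisfies Asm. 3.1(i) and (ii). Two distinct sites involve different sets of actions or different coefficient ratios, which gives (iii).

Fix $u$ with $2\le u\le T-c+1$. The $c+2$ sites

$$
a_{u-1},\quad a_u,\quad s^1_{u+1},\ \dots,\ s^{c-1}_{u+c-1},\quad s^c_{u+1}
$$

are linear forms in the two variables $(a_{u-1},a_u)$. Their $k$-th powers lie in a space of dimension $k+1$, so they satisfy at least $c+1-k$ independent relations. Taking $k=1,\dots,c$ gives $c(c+1)/2$ independent null maps on these sites.

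Different values of $u$ use disjoint state sites, and a null map supported on action sites is zero. The spaces obtained for different $u$ therefore form a direct sum, and

$$
\dim\mathcal N_T\ge\frac{c(c+1)}2(T-c).
$$

For every $c\ge1$, Thm. 4.1 now forces $\nu=c(c+1)/2$.

Finally, every feature is a function of the free variables, which are independent Gaussians plus shifts. Applied to these variables, the two results in Sec. 2.1 show that $Z=\sum_tA_t$ is the unique exact cause. Its analytic heat maps form a coset of $\mathcal N_T$. ∎

**Time-varying systems.** Fix a period $L$ and take $m=c=1$. For $t=u+r$, with $u\ge0$ a multiple of $L$ and $1\le r\le L$, let the deterministic feature be $a_u+r\,a_{u-1}$. No two sites are duplicates, and after the first period each of these sites responds to an action at most $L$ steps earlier. The count above gives $L(L+1)/2$ null maps per period. This is $(L+1)/2$ per step, which is unbounded in $L$.

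### B.3 Stability (Theorem 4.3)

*Proof.* By linearity we may take $\tilde h=0$. Number the times in a window $1,\dots,4n+1$, and write

$$
w=(e_1,s_1,a_1,\dots,a_{4n+1}),\qquad \alpha=(j,2n+1),\qquad \operatorname{end}(w)=(e_1,s_1,s_{4n+2}).
$$

We construct a differential operator that isolates the column at $\alpha$.

**Step 1: separating vector fields.** We claim that for every driven site $\beta\ne\alpha$ in the window, there is an analytic vector field $\mathcal X_\beta$ with

$$
\mathcal X_\beta\operatorname{end}\equiv0,\qquad \mathcal X_\beta x_\beta\equiv0,\qquad \mathcal X_\beta x_\alpha\not\equiv0. \tag{B.3}
$$

Take a generic $w$ at which every block of $n$ consecutive inputs can steer the linearized state arbitrarily. By accessibility and Lemma A.1(c), almost every $w$ qualifies.

Consider a linearized trajectory $(\delta s_t,\delta a_t)$ with $\delta e_1=0$, and an interval $[u,u']\subseteq[n+1,3n+1]$. There is another linearized trajectory that agrees with it on $[u,u']$, vanishes outside $[u-n,u'+n]$, and has zero variation of $\operatorname{end}$. To build it, start from zero, use $n$ inputs to reach $\delta s_u$, copy the inputs on $[u,u']$, and use $n$ more inputs to return to zero. There are two cases.

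- If the time of $\beta$ lies in $[n+1,3n+1]$, Asm. 3.1(iii) gives a trajectory that moves $x_\alpha$ but not $x_\beta$. Apply the construction with $[u,u']=[n+1,3n+1]$.
- Otherwise, take any trajectory that moves $x_\alpha$, and apply the construction with $u=u'=2n+1$.

Thus, at almost every $w$, appending the gradient of $x_\alpha$ raises the rank of the Jacobian of $(\operatorname{end},x_\beta)$. The same then holds over the fraction field of the ring of analytic functions. Solving the linear system over this field and clearing denominators gives (B.3).

**Step 2: eliminating the other columns.** Let $\mathcal D$ be a differential operator of order at most $K$ with analytic coefficients. For each driven site $\beta$, the chain rule gives

$$
\mathcal D(f\circ x_\beta)=\sum_{l=0}^Kd_{\beta,l}\,f^{(l)}\circ x_\beta,
$$

with analytic functions $d_{\beta,l}$ that do not depend on $f$.

Start with $K=1$ and $\mathcal D$ equal to one of the fields in (B.3). This operator annihilates smooth functions of $\operatorname{end}$ and has $d_{\alpha,K}\not\equiv0$. Now treat the sites $\beta\ne\alpha$ one at a time. While some $d=d_{\beta,l}\not\equiv0$, replace

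$$
\mathcal D\ \text{ by }\ \big(d\,\mathcal X_\beta-(\mathcal X_\beta d)\big)\circ\mathcal D,\qquad K\ \text{ by }\ K+1.
$$

Since $\mathcal X_\beta x_\beta=0$, each $d_{\beta,l'}$ becomes $d\,\mathcal X_\beta d_{\beta,l'}-(\mathcal X_\beta d)\,d_{\beta,l'}$. The number of nonzero coefficients for $\beta$ therefore decreases. Functions annihilated earlier stay annihilated. The top coefficient for $\alpha$ is multiplied by $d\,\mathcal X_\beta x_\alpha\not\equiv0$.

After finitely many replacements, $\mathcal D$ annihilates all smooth functions of $\operatorname{end}$ and all smooth functions of each $x_\beta$, $\beta\ne\alpha$, while $d_{\alpha,K}\not\equiv0$.

**Step 3: an estimate for one window.** At almost every $w$, both $d_{\alpha,K}$ and the gradient of $x_\alpha$ are nonzero. Near such a point, choose analytic coordinates $(x,z)$ with $x=x_\alpha$. Choose a box $Q=I\times Q'$ around $w$ whose closure lies in the chart and avoids the zeros of $d_{\alpha,K}$. Fix a nonnegative $\chi\in C_c^\infty(Q')$ with integral one, and define

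$$
\mathcal L=\sum_{l=0}^K\Big(\int d_{\alpha,l}(x,z)\chi(z)\,dz\Big)\frac{d^l}{dx^l},\qquad V=\ker\mathcal L .
$$

The leading coefficient of $\mathcal L$ does not vanish on $\bar I$, so $\dim V=K$. The space $V$ contains the constants, because $\mathcal D$ annihilates them.

For $f\in C_c^\infty(I)$, put $\psi_f=\mathcal D^*(f(x)\chi(z))$, where stars denote formal adjoints. Integration by parts gives, for smooth $\varphi$ and $\beta\neq\alpha$,

$$
\int_Q\psi_f\,\varphi(x_\beta)=0,\qquad \int_Q\psi_f\,\varphi(\operatorname{end})=0,\qquad \int_Q\psi_f\,\varphi(x_\alpha)=\int_I\varphi\,\mathcal L^*f .
$$

These identities determine the push-forwards of the compactly supported signed measure $\psi_f\,dx\,dz$. They therefore hold for all Borel $\varphi$ for which the integrands are integrable.

Let $\mu$ be any Borel function, and put $H=\sum_\beta h_\beta(x_\beta)-\mu(\operatorname{end})$, where the sum runs over all sites of the window. The passive terms are functions of $\operatorname{end}$. If $H\in L^2(Q)$, we obtain

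$$
\Big|\int_Ih_\alpha\,\mathcal L^*f\Big|=\Big|\int_Q\psi_fH\Big|\le C_1\|H\|_{L^2(Q)}\sum_{l\le K}\|f^{(l)}\|_{L^2(I)}\le C_2\|H\|_{L^2(Q)}\|\mathcal L^*f\|_{L^2(I)} .
$$

The last step is Grönwall's inequality for the regular ordinary differential operator $\mathcal L^*$ of order $K$, with zero initial data.

Distributional solutions of $\mathcal Lu=0$ are classical, so $\mathcal L^*C_c^\infty(I)$ is dense in $V^\perp$. The Jacobian of the chart is bounded above and below on $Q$. Hence

$$
\operatorname{dist}_{L^2(I)}(h_\alpha,V)^2\le C_3\int_QH^2\,dw, \tag{B.4}
$$

with $C_3$ independent of $h$ and $\mu$. The inequality is trivial if $H\notin L^2(Q)$.

**Step 4: summing over time.** Let $\tau^{(t)}$ be the sum of the terms of $\tau_h$ in the window centred at $t$. Apply (B.4) with $\mu$ equal to the conditional mean of $\tau^{(t)}$ given $\operatorname{end}(\mathbf W_t)$. This gives

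$$
\kappa_t\operatorname{dist}_{L^2(I)}(h_{j,t},V)^2\le C_3\,\mathbb E\operatorname{Var}\big(\tau^{(t)}\mid\operatorname{end}(\mathbf W_t)\big).
$$

The windows whose centres lie in one residue class modulo $4n+1$ are disjoint. Condition on the states $(E,S)$ at their boundaries. By the Markov property, these windows and the leftover initial and final segments become independent, and the law of each window depends only on its own endpoints. The law of total variance gives

$$
\sum_{t\text{ in the class}}\mathbb E\operatorname{Var}\big(\tau^{(t)}\mid\operatorname{end}(\mathbf W_t)\big)\le\operatorname{Var}(\tau_h).
$$

Summing over the residue classes proves (4.1) with $C=(4n+1)C_3$. ∎

### B.4 Pendulum Patterns (Proposition 5.1)

*Proof.* Put $\theta_0=\theta_1-\Delta v_1$. Then $(\theta_0,\dots,\theta_{T+1})$ are global coordinates on the space of episodes, and

$$
v_t=\frac{\theta_t-\theta_{t-1}}\Delta,\qquad b\,a_t=\frac{\theta_{t+1}-2\theta_t+\theta_{t-1}}\Delta-g\sin\theta_t .
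$$

Let $h$ be null. Only $a_t$ depends on both $\theta_{t-1}$ and $\theta_{t+1}$, so the mixed derivative of $\tau_h$ in these variables gives $h_{a,t}''=0$. Subtracting multiples of the $M_t$ makes $h_{a,t}$ constant for $t<T$. Differentiating in $\theta_{T+1}$ shows that $h_{a,T}$ is constant too.

The mixed derivative in $\theta_{t-1}$ and $\theta_t$ now gives $h_{v,t}''=0$. Subtracting multiples of the $K_t$ makes $h_{v,t}$ constant for $t\ge2$, and differentiating in $\theta_0$ shows that $h_{v,1}$ is constant. The remaining angle columns depend on separate coordinates, so they are constant as well.

Thus the $M_t$ and $K_t$ span $\mathcal N_T$. They are independent, as one sees by inspecting first the action columns and then the velocity columns.

The angle column of $\sum_t(\lambda_tM_t+\mu_tK_t)$ at time $t$ is

$$
-\lambda_t\,g\sin\vartheta+(\mu_{t-1}-\mu_t)\vartheta,\qquad \mu_0=\mu_T=\lambda_T=0 .
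$$

All these columns are periodic exactly when every $\mu_t$ is zero.

Finally, for smooth periodic $h_{\theta,t}$, the function $h_{\theta,t}(\vartheta)-h_{\theta,t}(-\vartheta)$ vanishes at $0$ and $\pi$. Its absolute value on $[0,\pi]$ is therefore at most a constant times $\sin\vartheta$. The map $\tilde h=h-\lambda\sum_{t<T}\sigma_tM_t$ adds $2\lambda\sigma_tg\sin\vartheta$ to this difference, and has the required property for large $\lambda$. ∎

### B.5 Small Noise (Proposition 5.2)

*Proof.* Let the initial angle and velocity be independent standard Gaussians. Use the policy $A_t=-V_t+U^a_t$, where $V_t$ is the angular velocity, and set

$$
Z^\pm=\sum_{t\le T}(A_t+V_t)\pm\sum_{t<T}M_t,\qquad Y^\pm=Z^\pm+U_0 .
$$

Here the $U_t^a$ and $U_0$ are independent standard Gaussians.

(i) The quantities $A_t+V_t$ and $M_t$ are coordinates of $X-f(X)$, and all noises are nondegenerate Gaussians. By Sec. 2.1, $Z^\pm$ is the unique cause that is exact for all shifts. Since $X$ has an everywhere positive density, $Z^\pm$ determines its continuous columns up to constants. The angle columns for $t<T$ are $\mp g\sin\theta$.

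(ii) Under any intervention on the actions, $M_t$ equals the noise in the velocity equation. The two models generate $X$ in the same way, and $Y\mid X\sim\mathcal N(Z^\pm,1)$. Given the earlier episodes, each new episode therefore contributes Kullback–Leibler divergence

$$
\tfrac12\,\mathbb E(Z^+-Z^-)^2=2(T-1)\varepsilon^2 .
$$

By the chain rule and Pinsker's inequality, the total variation distance after $N$ episodes is at most $\varepsilon\sqrt{N(T-1)}$. Success probability $3/4$ in both models requires this distance to be at least $1/2$.

(iii) Shift one velocity equation by $\eta=\sqrt{1+(T-1)\varepsilon^2}$. Then $Y^\pm-\sum_t(A_t+V_t)\sim\mathcal N(\pm\eta,\eta^2)$, and its sign is correct with probability greater than $0.84$. ∎

### B.6 Passive Features (Proposition 5.3)

*Proof.* (i) Fix $t\notin B$ and put $\tilde P(z)=P_t(z-\gamma t^2)$. The function $u\mapsto\tilde P(x_0+uv_0)$ is a polynomial of degree at most $k$. Let $\Pi_u$, $u\in B$, be the Lagrange basis polynomials for the nodes $B$. Then

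$$
P_t(x_t)=\tilde P(x_0+tv_0)=\sum_{u\in B}\Pi_u(t)\,\tilde P(x_u+\gamma u^2).
$$

Sum these identities over $t\notin B$, and let $P_u$ be minus the resulting polynomial in $x_u$.

(ii) Let $\zeta$ map $\Omega$ conformally onto the unit disc, and put

$$
\varrho=\max_{r,r'\in[0,1]}\left|\frac{\zeta(r)-\zeta(r')}{1-\overline{\zeta(r')}\zeta(r)}\right|<1 .
$$

Fix $t\notin B$ and $0\le l\le k$. Let $\delta$ be the distance in $C(\mathcal E)$ from $x_t^l$ to the span of $\{x_u^l:u\in B\}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ of norm at most one that annihilates this span and satisfies $\int x_t^l\,d\mu=\delta$.

The function $\varphi(z)=\int x(z,e)^l\,d\mu(e)$ is holomorphic on $\Omega$, is bounded by $\Lambda^k$, and vanishes at $u/T$ for every $u\in B$. Divide $\varphi\circ\zeta^{-1}$ by the Blaschke product with zeros $\zeta(u/T)$. The maximum principle gives

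$$
\delta=|\varphi(t/T)|\le\Lambda^k\varrho^{\#B}.
$$

Thus each monomial $x_t^l$ is within this error of a linear combination of the $x_u^l$, $u\in B$. Multiply these approximations by the coefficients of $P_t$, sum over $l$ and $t\notin B$, and let $P_u$ be minus the resulting polynomial in $x_u$. The total error is at most $T\Lambda^k\varrho^{\#B}$. ∎
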